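\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{setspace}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Why To Submit From The Top Down:\\ A Short Proof of Monotone Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When should an author work down the list of journals from best to worst? I give a short proof of the main theorem of \citet{luo}, in whose model only high-quality papers are accepted and a rejection may improve a low-quality paper. As in that theorem, submission is free, payoffs are distinct and positive, acceptance and feedback rates are positive, and every submission date can be reached. Suppose that better journals have weakly higher ratios of feedback rate to acceptance rate. Then submitting in order of payoff is optimal if the prior odds of high quality are at least the ratio of the second-best journal, and uniquely optimal if they exceed it. Luo's factor-two gaps between payoffs and bound on posterior beliefs are not needed. The proof postpones the worst misplaced journal and applies two entrywise inequalities for $2\times2$ matrices. It also shows that Luo's uniqueness claim, which holds when journals are strictly regular, fails in exactly one boundary case when they are only weakly regular.
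\end{abstract}

\noindent\textbf{Keywords}: Sequential Search. Paper Submission. Interchange Arguments.

\noindent\textbf{JEL Codes}: C44, D81, D83.

\newpage
\onehalfspacing

\section{Introduction}

Consider an author who must approach journals one at a time and does not know whether her paper is good. An acceptance ends her search. A rejection is bad news, but it comes with reports that may repair the paper. She may therefore be tempted to try a lesser journal first, at the risk of being accepted there.

\citet[Theorem 2]{luo} gives conditions under which she should resist, and instead follow the \emph{monotone} order, from the highest payoff to the lowest. With free submission, the conditions are that better journals are more selective and give more useful feedback, that each journal is worth at least twice the next, and that her belief stays above a threshold along every possible order. The proof is an induction on the number of journals, supported by a two-journal proposition and four computational lemmas. Its difficult step is to bound the effect of a switch on all later submissions, and this bound is the source of the factor two.

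The proof given here needs no such bound. I record the \emph{joint} probability that the paper is still unpublished and has each quality, so that a rejection acts as a nonnegative matrix. I then take the worst journal that is out of place and postpone it to its proper position. Every outcome better than that journal becomes weakly more likely, and every worse outcome becomes weakly less likely. The author gains whatever the sizes of the payoffs, and repeating the move sorts the list.

The argument gives a stronger result. In the same setting, Theorem \ref{main} shows that the monotone order is optimal if the ratio of feedback rate to acceptance rate weakly falls down the ranking and the prior odds of high quality are at least the second journal's ratio. The optimum is unique if the last inequality is strict. Corollary \ref{luo} deduces Luo's theorem, and identifies the one boundary case in which its uniqueness claim needs a correction. Proposition \ref{necessity} shows that, when the prior and the feedback rates are below one, both of my conditions are necessary for the monotone order to be optimal for all decreasing payoffs.

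After a discussion of earlier work, Section \ref{model} sets out the model, Section \ref{results} proves the theorem, and Section \ref{conclusion} concludes. The Appendix contains only the proof of Proposition \ref{necessity}, on which nothing else depends.

\subsection{Related Literature}

The closest work is \citet{luo}, which is the source of the model and the theorem, and contains the only earlier proof I know. Two quantities used below also appear there: the cross term $a_kq_i-a_iq_k$ (Lemma 2 of that paper) and, for two journals, the threshold $q_2/(a_2+q_2)$ (Proposition 2). I use none of that paper's results. Its footnote 3 asks how far the factor two can be lowered. Theorem \ref{main} shows that any strictly decreasing positive payoffs will do.

The order of journal submissions was studied earlier by \citet{oster} and \citet{hn}, and belongs to the tradition of ordered search that includes \citet{weitzman}. \citet{calafiore} solves a version with independent acceptances by exchanging neighboring journals, a technique familiar from scheduling \citep{smith}. In that setting an exchange leaves later play unchanged, which is no longer true with feedback.

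Methodologically, working with unnormalized beliefs is a standard device in partially observed control, where the value of a fixed plan is linear in the belief \citep{ss}. Ordering affine maps or triangular matrices by the sign of a commutator is also known; see \citet{kms} and \citet{kubo}, whose Lemma 7 (in the arXiv version) is the affine counterpart of identity \eqref{commutator} below. The objective there is the value of one full composition or product, whereas here each step pays its own reward. What I add is the use of the commutator on both sides of a postponed journal, which signs the change in the probability of every other outcome.

\section{Model}\label{model}

The model is that of \citet[Sections 2 and 3.2]{luo}, with feedback and without submission costs. There are $I\ge2$ journals, with acceptance payoffs $u_1>\dots>u_I>0$. The paper has high quality ($H$) with prior probability $\mu$, and otherwise has low quality ($L$). Journal $i$ accepts a high-quality paper with probability $a_i\in(0,1]$. It rejects every low-quality paper, but turns it into a high-quality one with probability $q_i\in(0,1]$. The author sees only the decisions and can try each journal once. Search stops at the first acceptance. Rejection by all journals is called outcome $I+1$, and pays $u_{I+1}=0$.

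For the author's belief to be defined at every submission, no list of fewer than $I$ journals can be certain to accept the paper. I assume this throughout. It is implicit in Luo's use of Bayes' rule, and is automatic if every $a_i<1$.\footnote{This assumption and $a_i>0$ are needed in Theorem \ref{main} only for uniqueness. Some such conditions are unavoidable, since the order of journals that are never reached, or that have no effect, cannot matter.}

Search continues only after rejections, so a strategy matters only through the order $\tau$ in which it tries the journals, and every order is feasible. Let $p_i(\tau)$ be the probability of outcome $i$, which for $i\le I$ is acceptance by journal $i$. The expected payoff is
\[
\mathcal U(\tau)=\sum_{i=1}^{I+1}u_i\,p_i(\tau).
\]

\begin{definition}
An order is \underline{optimal} if it maximizes $\mathcal U$. The \underline{monotone} order is $(1,\dots,I)$. A strategy is optimal, or monotone, if its order is.
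\end{definition}

To compute these probabilities, define the \emph{state} after a list of submissions to be the column vector $y=(y_H,y_L)^\top$. Here $y_H$ is the probability that all of those submissions were rejected and the paper now has high quality, and $y_L$ is defined likewise. The initial state is $x=(\mu,1-\mu)^\top$. If journal $i$ is tried in state $y$, then $p_i=a_iy_H$ and the next state is $M_iy$, where
\[
M_i=\begin{pmatrix}1-a_i&q_i\\0&1-q_i\end{pmatrix}.
\]
The entries of the final state sum to $p_{I+1}$. The author's belief in state $y$ is $y_H/(y_H+y_L)$. In state $M_ix$ this equals $\frac{(1-a_i-q_i)\mu+q_i}{1-a_i\mu}$, which is Luo's updating rule.

For a list $B=(b_1,\dots,b_m)$, write $M_B=M_{b_m}\cdots M_{b_1}$, the identity matrix if $B$ is empty. Inequalities between vectors or matrices are entrywise, so multiplying by a nonnegative matrix preserves them. In particular, \emph{entering a list in a larger state weakly raises $p_i$ for every journal $i$ on the list, and leaves a weakly larger state at its end.}

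Finally, let
\[
\theta_i=\frac{q_i}{a_i+q_i}.
\]
Then $\theta_i\ge\theta_k$ if and only if $q_i/a_i\ge q_k/a_k$, and $\mu\ge\theta_k$ if and only if the prior odds $\mu/(1-\mu)$ are at least $q_k/a_k$.

\section{Conditions for Monotone Optimality}\label{results}

\subsection{Postponing a Journal}

All of the algebra in the proof is contained in two identities, each checked by multiplying out:
\begin{equation}\label{commutator}
M_iM_k-M_kM_i=\begin{pmatrix}0&a_kq_i-a_iq_k\\0&0\end{pmatrix},
\end{equation}
\begin{equation}\label{shrink}
x-M_kx=\begin{pmatrix}(a_k+q_k)(\mu-\theta_k)\\ q_k(1-\mu)\end{pmatrix}.
\end{equation}

\begin{lemma}\label{facts}
Suppose $\theta_1\ge\dots\ge\theta_I$ and $\mu\ge\theta_2$, and let $k\ge2$.
\begin{enumerate}
\item[(a)] $M_kM_B\le M_BM_k$ for every list $B$ of journals from $\{1,\dots,k-1\}$.
\item[(b)] $M_kx\le(1-\varepsilon)x$ for some $\varepsilon\ge0$, which can be taken positive if $\mu>\theta_2$.
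\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{commutator}, $M_kM_i\le M_iM_k$ for $i<k$. Moving $M_k$ past one factor of $M_B$ at a time gives (a). For (b), use \eqref{shrink} and take $\varepsilon=\min\{(a_k+q_k)(\mu-\theta_k),\,q_k\}$.
\end{proof}

\begin{theorem}[Monotone Optimality]\label{main}
Suppose $\theta_1\ge\dots\ge\theta_I$. If $\mu\ge\theta_2$, the monotone order is optimal. If $\mu>\theta_2$, it is the only optimal order.
\end{theorem}

\begin{proof}
Take a nonmonotone order $\tau$, and let $k$ be the largest index such that journal $k$ is not in position $k$. Postpone journal $k$ to that position, so that
\[
\tau=(B,\,k,\,C,\,D)\qquad\text{becomes}\qquad\tau'=(B,\,C,\,k,\,D).
\]
Here $D=(k+1,\dots,I)$, the lists $B$ and $C$ together consist of journals $1,\dots,k-1$, and $C$ is nonempty. Write $y=M_Bx$.

\emph{Better outcomes become weakly more likely.} The journals in $B$ are unaffected. The list $C$ is entered in state $M_ky$ under $\tau$ and in state $y$ under $\tau'$. By Lemma \ref{facts},
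\begin{equation}\label{key}
M_ky=M_kM_Bx\le M_BM_kx\le(1-\varepsilon)y\le y.
\end{equation}
Hence $p_i(\tau')\ge p_i(\tau)$ for all $i<k$.

\emph{Worse outcomes become weakly less likely.} The list $D$ is entered in state $M_CM_ky$ under $\tau$ and in state $M_kM_Cy$ under $\tau'$. The latter is weakly smaller by Lemma \ref{facts}(a). Hence $p_i(\tau')\le p_i(\tau)$ for all $i>k$, including $i=I+1$.

Under each order the outcome probabilities sum to one, so
\begin{equation}\label{gain}
\mathcal U(\tau')-\mathcal U(\tau)=\sum_{i=1}^{I+1}(u_i-u_k)\bigl(p_i(\tau')-p_i(\tau)\bigr)\ge0,
\end{equation}
because every term is nonnegative. Journals $k,\dots,I$ are in place in $\tau'$, so repeating the move reaches the monotone order, which is therefore optimal.

Now let $\mu>\theta_2$, so that $\varepsilon>0$. We have $y_H>0$: otherwise \eqref{key} gives $q_ky_L\le0$, so $y=0$ and the list $B$ would be certain to accept. The first journal $c$ in $C$ thus has $p_c(\tau)\le(1-\varepsilon)a_cy_H<a_cy_H=p_c(\tau')$. This makes \eqref{gain} strict, so $\tau$ is not optimal.
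\end{proof}

\subsection{Regular Journals}

To recover the original theorem, recall its hypotheses \citep[Definitions 4--6]{luo}.

\begin{definition}
Journals are \underline{regular} if $a_1\le\dots\le a_I$ and $q_1\ge\dots\ge q_I$, and \underline{strictly} regular if these inequalities are strict. They are \underline{exponentially} regular if they are regular and $u_i\ge2u_j$ whenever $i<j$. The prior satisfies \underline{globally bounded weak feedback} if, under every order, every belief on the path, starting with the prior, is at least $\theta_1$.\footnote{Luo's proof applies this bound to the prior, and the theorem needs it there. With $u=(2,1)$, $a=(0.8,0.9)$, $q=(0.9,0.8)$ and $\mu=0$, every posterior is at least $0.8>\theta_1$, yet the monotone order pays $0.81$ and the other order pays $1.28$.}
\end{definition}

\begin{corollary}[Luo's Theorem 2]\label{luo}
Suppose journals are exponentially regular and the prior satisfies globally bounded weak feedback. Then every monotone strategy is optimal. Every optimal strategy is monotone, except when $\mu=\theta_1=\theta_2$, in which case the order $(2,1,3,\dots,I)$ is also optimal. In particular, under strict regularity a strategy is optimal if and only if it is monotone.
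\end{corollary}

\begin{proof}
Regularity gives $\theta_1\ge\dots\ge\theta_I$, and weak feedback gives $\mu\ge\theta_1\ge\theta_2$. Theorem \ref{main} therefore gives optimality, and gives uniqueness unless $\mu=\theta_1=\theta_2$. Strict regularity excludes that case, since it implies $\theta_1>\theta_2$.

If $\mu=\theta_1=\theta_2$, then $(M_1x)_H=(M_2x)_H=\mu$ by \eqref{shrink}, and $M_1M_2=M_2M_1$ by \eqref{commutator}. Exchanging the first two journals then changes no outcome probability.
\end{proof}

Luo's definition of regularity has both a weak and a strict version, and the theorem is stated with no exception. Under the strict version it holds as stated. Under the weak version the exception cannot be removed, as the next example shows.

\begin{example}
Let $I=2$ and $u=(2,1)$, and let $\mu$ and all the $a_i$ and $q_i$ equal $\frac12$. Under either order the successive beliefs are $\frac12$, $\frac23$ and $\frac34$, all at least $\theta_1=\frac12$, so the hypotheses of Corollary \ref{luo} hold. Under either order $p_1=p_2=\frac14$, so both orders are optimal.
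\end{example}

The conditions of Theorem \ref{main} do not involve the sizes of the payoffs. Away from boundary values of the parameters, no weaker conditions of that kind suffice.

\begin{proposition}[Necessity]\label{necessity}
Suppose $\mu<1$ and $q_i<1$ for all $i$. The monotone order is optimal for all payoffs $u_1>\dots>u_I>0$ if and only if $\theta_1\ge\dots\ge\theta_I$ and $\mu\ge\theta_2$.
\end{proposition}

\section{Conclusion}\label{conclusion}

Under the conditions of Theorem \ref{main}, postponing the worst misplaced journal shifts probability from worse outcomes toward better ones. This is why the gaps between payoffs play no role, and why the author needs to check only her prior.

The optimality half of the proof makes little use of binary quality. Suppose there are finitely many quality levels, each $M_i$ is nonnegative with column sums at most one, and the probability of acceptance is the mass that $M_i$ removes. The same argument shows that the monotone order is optimal whenever $M_kM_i\le M_iM_k$ for $i<k$ and $M_kx\le x$ for $k\ge2$. Submission costs are not covered, since they make the author care about the timing of an acceptance as well as its location.

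\singlespacing
\begin{thebibliography}{99}

\bibitem[Calafiore(2016)]{calafiore}
Calafiore, G.~C. (2016). The dating problem and optimal ordering of sequential opportunities. arXiv:1609.07860.

\bibitem[Heintzelman and Nocetti(2009)]{hn}
Heintzelman, M. and D. Nocetti (2009). Where should we submit our manuscript? An analysis of journal submission strategies. \emph{The B.E. Journal of Economic Analysis \& Policy} 9(1).

\bibitem[Kawase et~al.(2018)]{kms}
Kawase, Y., K. Makino and K. Seimi (2018). Optimal composition ordering problems for piecewise linear functions. \emph{Algorithmica} 80, 2134--2159.

\bibitem[Kubo et~al.(2024)]{kubo}
Kubo, S., K. Makino and S. Sakamoto (2024). Composition orderings for linear functions and matrix multiplication orderings. \emph{ISAAC 2024}, LIPIcs 322, Article 44. arXiv:2402.10451.

\bibitem[Luo(2024)]{luo}
Luo, D. (2024). When and where to submit a paper. arXiv:2402.01745.

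\bibitem[Oster(1980)]{oster}
Oster, S. (1980). The optimal order for submitting manuscripts. \emph{American Economic Review} 70(3), 444--448.

\bibitem[Smallwood and Sondik(1973)]{ss}
Smallwood, R.~D. and E.~J. Sondik (1973). The optimal control of partially observable Markov processes over a finite horizon. \emph{Operations Research} 21(5), 1071--1088.

\bibitem[Smith(1956)]{smith}
Smith, W.~E. (1956). Various optimizers for single-stage production. \emph{Naval Research Logistics Quarterly} 3, 59--66.

\bibitem[Weitzman(1979)]{weitzman}
Weitzman, M.~L. (1979). Optimal search for the best alternative. \emph{Econometrica} 47(3), 641--654.

\end{thebibliography}

\appendix
\section*{Appendix}

\subsection*{Proof of Proposition \ref{necessity}.}

\begin{proof}
Sufficiency is Theorem \ref{main}. For necessity, note that the probabilities $p_i(\tau)$ do not depend on the payoffs. Let $(u_1,\dots,u_I)$ tend to the vector whose first $m$ entries are one and whose other entries are zero. It follows that the monotone order maximizes $p_1+\dots+p_m$ for every $m\le I$.

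Take $m=1$ and compare with the order $(2,1,3,\dots,I)$. This gives $a_1\mu\ge a_1(M_2x)_H$, so $\mu\ge\theta_2$ by \eqref{shrink}.

Next fix $i<I$, take $m=i+1$, and compare with the order that exchanges journals $i$ and $i+1$. Let $y$ be the state after journals $1,\dots,i-1$. Under both orders, $p_1+\dots+p_m$ is one minus the sum of the entries of the state after $m$ submissions. That state is $M_{i+1}M_iy$ under the monotone order and $M_iM_{i+1}y$ under the other. By \eqref{commutator},
\[
(a_{i+1}q_i-a_iq_{i+1})\,y_L\ge0.
\]
Since $y_L=(1-\mu)\prod_{j<i}(1-q_j)>0$, we conclude that $\theta_i\ge\theta_{i+1}$.
\end{proof}

\end{document}
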